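\documentclass{llncs}
\usepackage{amsfonts}
\usepackage{amsmath}

\def\Pr{\mathbb{P}}
\DeclareMathOperator{\E}{\mathbb{E}}
\newcommand{\e}{\epsilon}
\newcommand{\Pb}{\overline{\Phi}}
\newcommand{\tG}{\widetilde{G}}

\title{A Proof of the Camp--Paulson Error Bound, Without the Square Root}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
The Camp--Paulson approximation to the binomial distribution function is commonly said to have error at most $0.007/\sqrt{mp(1-p)}$, a statement that appears to rest on numerical evidence alone. We prove it for all parameters, and show that it remains true, with the same constant, when the square root is removed. The resulting rate is exact, and the constant cannot be lowered to $0.005$.
\end{abstract}

\section{Motivation}

This paper determines the accuracy of a classical normal approximation to the binomial distribution. With $m$ trials, success probability $p$, and variance $\sigma^2=mp(1-p)$, the de Moivre--Laplace approximation generally has an error of order $1/\sigma$, because it ignores skewness. Wilson and Hilferty \cite{WH} observed that a cube root removes most of the skewness of a gamma variable. Paulson \cite{Paulson} applied this to a ratio of two gamma variables, and Camp \cite{Camp} carried the result over to the binomial. The error of their approximation is quoted as being at most $0.007/\sigma$ \cite{JKK}.

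That estimate is the main tool of Greenberg and Mohri \cite{GM} in their proof that a binomial variable with $p>1/m$ is at least its mean with probability more than $1/4$. Their aim was to justify an inequality that learning theory had long used without proof. The tool, however, seems to have the same status. As far as we know, the constant $0.007$ goes back to the numerical study of Raff \cite{Raff}, and we know of no proof of the estimate. The bound $1/4$ is not in doubt, since it has been obtained by other methods \cite{Doerr,Pinelis}. But it is natural to ask whether the estimate itself is true, and whether $1/\sigma$ is the right rate.

We show that the error is always at most $0.007/\max(\sigma,\sigma^2)$. Asymptotic expansions for fixed $p$ and thresholds near the mean, as in \cite{PeizerPratt,Molenaar}, already exhibit the order $1/\sigma^2$. Our contribution is an inequality that holds for every $m$, $p$ and threshold, with a nearly optimal constant.

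The explicit bounds known to us for other normal approximations are much larger or more restricted. Uspensky \cite{Uspensky} bounds the error of the skewness-corrected approximation to the probability of an interval by $(0.13+0.18|1-2p|)/\sigma^2+e^{-3\sigma/2}$, when $\sigma\ge5$. Our bound, applied at both ends of an interval, gives $0.014/\sigma^2$ with no condition on $\sigma$. The inequalities of Alfers and Dinges, proved in full by Zubkov and Serov \cite{ZS}, hold for all parameters, but leave a gap of order $1/\sigma$ near the mean. Telgarsky \cite{Telgarsky} obtains an explicit error of order $1/m$ at the single threshold $m/2$.

Section~\ref{sec:main} defines the approximation and states our results. Section~\ref{sec:proof} contains the proofs.

\section{Main result}
\label{sec:main}

We write $\varphi$ and $\Phi$ for the standard normal density and distribution function, and $\Pb=1-\Phi$. Throughout, $m\ge1$, $0<p<1$, $q=1-p$, $\sigma^2=mpq$, and $X$ has the binomial distribution $B(m,p)$.

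\begin{definition}
For $j\in\{0,\ldots,m-1\}$, let $a=j+1$, $b=m-j$, and $s=\big(\frac{aq}{bp}\big)^{1/3}$. The Camp--Paulson approximation to $\Pr[X\le j]$ is $\Phi(z)$, where
\begin{equation*}
z=\frac{\left(1-\frac1{9a}\right)s-\left(1-\frac1{9b}\right)}{\sqrt{\frac{s^2}{9a}+\frac1{9b}}}.
\end{equation*}
Its error is denoted by $\Delta=\Pr[X\le j]-\Phi(z)$.
\end{definition}

\begin{theorem}
\label{th:main}
For all $m\ge1$, $0<p<1$, and $j\in\{0,\ldots,m-1\}$,
\begin{equation*}
|\Delta|\le\frac{0.007}{\sqrt{mpq}}
\qquad\text{and}\qquad
|\Delta|\le\frac{0.007}{mpq}.
\end{equation*}
\end{theorem}

The first inequality is the one invoked in Lemma~2 of \cite{GM}. The second is stronger as soon as the variance exceeds one. For $j=\lceil mp\rceil-1$, it determines the probability $\Pr[X\ge\E[X]]$ studied there to within $0.007/\sigma^2$. Corollary~\ref{cor:sharp} will show that the rate $1/\sigma^2$ is exact for every $p$, and that the constant in the second inequality is within a factor $1.4$ of the best possible.

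We deduce Theorem~\ref{th:main} from a bound for the Wilson--Hilferty approximation. Let $G_a$ be a gamma variable with shape $a$ and scale one. With $Z$ standard normal, put
\begin{equation*}
\tG_a=a\Big(1-\frac1{9a}+\frac{Z}{3\sqrt a}\Big)^3,
\qquad
\delta_a(\lambda)=\Pr[G_a\le\lambda]-\Pr[\tG_a\le\lambda].
\end{equation*}

\begin{theorem}
\label{th:wh}
For every integer $a\ge2$ and every real $\lambda$,
\begin{equation}
\label{eq:wh}
|\delta_a(\lambda)|\le\frac1{144\max(a,\lambda)}.
\end{equation}
For $a=1$ and every $\lambda>0$,
\begin{equation}
\label{eq:wh1}
|\delta_1(\lambda)|\le\min\Big(\frac{0.0048}{\sqrt\lambda},\frac1{144\lambda}\Big).
\end{equation}
\end{theorem}

In particular, the Wilson--Hilferty approximation to the distribution function of a Poisson variable with mean $\lambda$ has error at most $1/(144\lambda)$.

\section{Proof}
\label{sec:proof}

The proof has three parts. First, an exact formula for a ratio of densities shows that $\delta_a$ has only four local extrema. Comparing distribution functions through the sign changes of a derivative is a familiar method, used for instance in \cite{ZS}. Second, we bound $\delta_a$ between these extrema, starting from Ramanujan's estimate of the probability that a Poisson variable reaches its mean. Third, a moment inequality transfers the bound to the binomial with almost no loss. The numerical input consists of finitely many values of elementary functions and of $\Phi$.

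Until Theorem~\ref{th:wh} is proved, we fix an integer $a\ge1$ and use the notation
\begin{equation*}
\e=\frac1{3\sqrt a},\qquad u=u(w)=1+\e w,\qquad \lambda=au^3,\qquad Q(w)=6w^2-w^4.
\end{equation*}
The variable $W_a=((G_a/a)^{1/3}-1)/\e$ has density $\psi(w)=a^{a-1/2}u^{3a-1}e^{-au^3}/\Gamma(a)$ on $\{u>0\}$. We define
\begin{equation*}
D(w)=108a\,\delta_a(au^3)=108a\big(\Pr[W_a\le w]-\Phi(w+\e)\big),
\end{equation*}
so that \eqref{eq:wh} reads $\max(1,u^3)|D|\le3/4$. For $u>0$, we also put
\begin{equation*}
h(w)=\log\frac{\psi(w)}{\varphi(w+\e)},\qquad H=108a\,h=\frac{12h}{\e^2}.
\end{equation*}
The inequality $1+x\le e^x$ gives two facts that we use repeatedly:
\begin{equation}
\label{eq:basic}
D'=108a(e^h-1)\varphi(w+\e)\ge H\varphi(w+\e),
\qquad
u\,\varphi(w+\e)\le\varphi(w).
\end{equation}
Finally, recall Stirling's formula in the form
\begin{equation}
\label{eq:stirling}
\Gamma(a)=\sqrt{2\pi}\,a^{a-1/2}e^{-a+R},\qquad \frac1{12a}-\frac1{360a^3}<R<\frac1{12a}.
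\end{equation}

\begin{lemma}
\label{lem:shape}
For all $a\ge1$,
\begin{equation}
\label{eq:H}
H'(w)=\frac{Q'(w)}{u(w)},\qquad -3<H(0)<-3+\frac{0.3}{a^2}.
\end{equation}
The function $H$ has exactly four zeros,
\begin{equation*}
w_1\in(-\sqrt6,-\sqrt3),\qquad w_2\in(-1,0),\qquad w_3\in(0,1),\qquad w_4>\sqrt5,
\end{equation*}
and is monotone on each of the three bounded intervals displayed. The function $D$ vanishes at $\pm\infty$, increases on $[w_1,w_2]$ and $[w_3,w_4]$, and decreases on the three remaining intervals.
\end{lemma}

\begin{proof}
Since $3a=1/(3\e^2)$, we have
\begin{equation*}
uh'=\frac{1-u^3}{3\e}-\e+(w+\e)u=\e^2\Big(w-\frac{w^3}3\Big).
\end{equation*}
Together with $h(0)=\e^2/2-R$ and \eqref{eq:stirling}, this gives \eqref{eq:H}. As $Q'(w)=4w(3-w^2)$, the points $-\sqrt3,0,\sqrt3$ divide the domain of $H$ into four intervals of strict monotonicity.

On the positive axis, $Q'$ changes sign only at $\sqrt3$. We may therefore compare the weight $1/u$ in \eqref{eq:H} with its value at $\pm\sqrt3$. For $w\ge0$ this gives $H(w)>-3+Q(w)/(1+\sqrt3\e)$. Since $3(1+\sqrt3\e)<5$, it follows that
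\begin{equation}
\label{eq:Hright}
-H(w)<\frac{(w^2-1)(w^2-5)}{1+\sqrt3\e}\qquad(w\ge0).
\end{equation}
For $-1/\e<w\le0$ it gives $H(w)\le H(0)+Q(w)/(1-\sqrt3\e)$. Using $1/u\ge1$ instead, we get
\begin{equation}
\label{eq:Hleft}
H(w)>Q(w)-3\qquad(-\sqrt3\le w\le0).
\end{equation}
Thus $H$ is negative at $-\sqrt6$ and at $0$, and positive on $[-\sqrt3,-1]$ and $[1,\sqrt5]$. By \eqref{eq:H}, it tends to $-\infty$ at $+\infty$. This locates the four zeros. Finally, $D'$ has the sign of $H$ when $u>0$ and is negative when $u\le0$.\qed
\end{proof}

\begin{lemma}
\label{lem:far}
For all $a\ge1$ and $w\ge w_3$, we have $u^3D(w)\le0.66$.
\end{lemma}

\begin{proof}
By \eqref{eq:basic}, $D(w)\le\int_w^\infty\max(-H(t),0)\,\varphi(t+\e)\,dt$, and the integrand vanishes on $[w_3,\sqrt5]$. For $t\ge\max(w,\sqrt5)$,
\begin{equation*}
\frac{u(w)^3\varphi(t+\e)}{1+\sqrt3\e}\le\frac{u(t)^2\varphi(t)}{1+\sqrt3\e}
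\le\frac{(1/\sqrt5+\e)^2}{1+\sqrt3\e}\,t^2\varphi(t)\le0.4\,t^2\varphi(t),
\end{equation*}
because the last fraction increases with $\e$ and is less than $0.39$ at $\e=1/3$. By \eqref{eq:Hright},
\begin{align*}
u^3D(w)&\le0.4\int_{\sqrt5}^\infty(t^6-6t^4+5t^2)\varphi(t)\,dt\\
&=0.4\big(22\sqrt5\,\varphi(\sqrt5)+2\Pb(\sqrt5)\big)<0.4\times1.64,
\end{align*}
which proves the claim.\qed
\end{proof}

The next three lemmas treat $a\ge3$, for which $\e^2\le1/27$ and $\e<1/5$. We need the following assertion of Ramanujan, proved by Flajolet, Grabner, Kirschenhofer and Prodinger \cite{FGKP}. If $a$ is a positive integer and $\vartheta$ is defined by $\frac12e^a=\sum_{i<a}\frac{a^i}{i!}+\vartheta\frac{a^a}{a!}$, then
\begin{equation}
\label{eq:ram}
\vartheta=\frac13+\frac4{135(a+k)}\qquad\text{for some }k\in\Big[\frac2{21},\frac8{45}\Big].
\end{equation}

\begin{lemma}
\label{lem:mean}
For $a\ge3$, we have $0.7\e\le D(0)\le0.1692$. Moreover, $D(0)\to0$ as $a\to\infty$.
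\end{lemma}

\begin{proof}
The probability $\Pr[G_a\le a]$ is the probability that a Poisson variable with mean $a$ is at least $a$. It therefore equals $\frac12+3\vartheta e^{-R}\e\varphi(0)$. With $y=\e^2$ and $I=\int_0^1e^{-yt^2/2}dt$, we obtain
\begin{equation*}
D(0)=\e\varphi(0)\cdot\frac{12}y\big(3\vartheta e^{-R}-I\big).
\end{equation*}
By \eqref{eq:ram} and \eqref{eq:stirling}, $3\vartheta=1+0.8y/(1+9ky)$ and $0.75y-2.025y^3<R<0.75y$. For $y\le1/27$, these relations and the alternating series for the exponential give
\begin{alignat*}{2}
1+0.8y-1.28y^2&\le3\vartheta&&\le1+0.8y-0.66y^2,\\
1-0.75y+0.27y^2&\le e^{-R}&&\le1-0.75y+0.36y^2,\\
1-y/6+0.024y^2&\le I&&\le1-y/6+0.025y^2.
\end{alignat*}
Multiplying the first two lines yields
\begin{equation*}
1+0.05y-1.61y^2\le3\vartheta e^{-R}\le1+0.05y-0.87y^2,
\end{equation*}
and hence
\begin{equation*}
\varphi(0)\,\e\,(2.6-19.7\e^2)\le D(0)\le\varphi(0)\,\e\,(2.6-10.7\e^2).
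\end{equation*}
The left side exceeds $0.7\e$. The right side is increasing for $\e^2\le1/27$, and is less than $0.1692$ at $\e^2=1/27$.\qed
\end{proof}

\begin{lemma}
\label{lem:left}
For $a\ge3$ and $w\le0$, we have $|D(w)|\le3/4$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:shape} and $D(0)>0$, it suffices to bound $D(w_2)$ and $-D(w_1)$ from above. By \eqref{eq:basic}, \eqref{eq:Hleft}, and Lemma~\ref{lem:mean},
\begin{equation*}
D(w_2)\le D(0)+\varphi(0)\max_{0\le x\le1}\int_0^x(3-Q)\le0.1692+1.454\,\varphi(0)<0.7494,
\end{equation*}
the maximum being attained at $x^2=3-\sqrt6$.

Since $e^h$ equals $0$ at $-1/\e$ and $1$ at $w_1$, integration by parts gives
\begin{equation}
\label{eq:parts}
-D(w_1)=\int_{-1/\e}^{w_1}Q'(t)\,\frac{e^{h(t)}}{u(t)}\,\Phi(t+\e)\,dt.
\end{equation}
We first note that $w_1<-2.2$, because
\begin{equation*}
H(-2.2)\ge H(-\sqrt3)-\frac{9-Q(2.2)}{1-2.2\e}>6-\frac{3.3856}{0.576}>0.
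\end{equation*}
Next, we claim that $e^h/u\le1/0.44$ on $(-1/\e,w_1]$. This is clear where $u\ge0.44$, since $h\le0$. Where $u\le0.44$, we have $\e|t|\ge0.56$, so $t^2\ge27\times0.56^2>8.4$. In particular, the point at which $u=0.44$ lies to the left of $w_1$. To the left of that point,
\begin{equation*}
(h-\log u)'=\frac\e u\Big(\frac{\e|t|(t^2-3)}3-1\Big)>0,
\end{equation*}
which proves the claim. We now substitute $t=-x$ in \eqref{eq:parts}, use $\e<0.2$, and integrate by parts again:
\begin{align*}
-0.44\,D(w_1)&\le\int_{2.2}^\infty-Q'(x)\,\Pb(x-0.2)\,dx\\
&=\int_2^\infty\big(Q(2.2)-Q(x+0.2)\big)\varphi(x)\,dx\\
&=4.912\,\varphi(2)+2.616\,\Pb(2)<0.325.
\end{align*}
Thus $-D(w_1)<0.74$.\qed
\end{proof}

\begin{lemma}
\label{lem:right}
For $a\ge3$ and $w\ge0$, we have $u^3|D(w)|\le3/4$.
\end{lemma}

\begin{proof}
On $[0,w_3]$ we have $u^3D\le1.2^3D(0)<0.3$, and beyond $w_3$ Lemma~\ref{lem:far} applies. It remains to show that $-u^3D\le3/4$, which we do on three intervals.

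\emph{Case $0\le w\le1.1$.} On $[0,\sqrt3]$, the inequality $1/u(t)\ge1-\e t$ and \eqref{eq:H} give $-H(t)\le3-Q(t)+4\e t^3$. The right side is negative at $t=0.8$, so $w_3<0.8$. Let $f(t)=-3t+10t^3-t^5$. By \eqref{eq:basic},
\begin{equation*}
D(0)-D(w_3)\le\int_0^{w_3}\frac{3-Q+4\e t^3}{u}\,\varphi
=\int_0^{w_3}(3-Q)\varphi+\e\int_0^{w_3}\frac{f\varphi}u.
\end{equation*}
The first integral on the right equals $(3w_3-w_3^3)\varphi(w_3)$. This is at most $0.551$, since $(3x-x^3)\varphi(x)$ is largest on $[0,1]$ at $x^2=3-\sqrt6$.

The second integral is negative. Indeed, $f$ changes sign once in $(0,1)$, from negative to positive, at a point $t_0$, so that $f/u\le f/u(t_0)$ there. Furthermore,
\begin{equation*}
\int_0^xf\varphi=(x^4-6x^2-9)\varphi(x)+9\varphi(0)
\end{equation*}
is less than $-0.01$ at $x=0.8$, and is therefore negative on $(0,0.8]$.

By Lemmas~\ref{lem:shape} and~\ref{lem:mean}, it follows that $-u^3D(w)\le(1+1.1\e)^3(0.551-0.7\e)$. This expression increases on $[0,0.2]$ and is less than $0.747$ at $\e=0.2$.

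\emph{Case $1.1\le w\le1.5$.} Here \eqref{eq:H} gives $H\ge-3+Q/u$, so $uH\ge Q-3-0.6w$. The last function is concave and positive on this interval. Also $u^3\varphi(w+\e)\ge\varphi(w)$, because $3\log u\ge2\e w\ge\e w+\e^2/2$. Hence, by \eqref{eq:basic},
\begin{equation*}
u^4D'(w)\ge\big(Q(w)-3-0.6w\big)\varphi(w).
\end{equation*}
The right side is log-concave, and exceeds $0.46$ at $w=1.1$ and $0.58$ at $w=1.5$. Thus $u^4D'>0.45>9\e/4$, which means that $D+\frac34u^{-3}$ is increasing. It is nonnegative at $w=1.1$ by the first case, and so it remains nonnegative.

\emph{Case $w\ge1.5$.} On the positive axis, $H\le H(\sqrt3)\le H(0)+9<6.04$. Therefore $h<0.019$ and $108a(e^h-1)\le6.2$. By \eqref{eq:basic},
\begin{equation*}
-u^3D(w)=u^3\int_w^\infty D'\le6.2\,u^3\,\Pb(w+\e)\le6.2\,(1+w/5)^2\,\Pb(w).
\end{equation*}
The right side is decreasing, since $\varphi(w)/\Pb(w)>w$, and is less than $0.71$ at $w=1.5$.\qed
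\end{proof}

Lemmas~\ref{lem:left} and~\ref{lem:right} establish Theorem~\ref{th:wh} for $a\ge3$. For the two remaining values of $a$, Lemma~\ref{lem:shape} reduces the theorem to a few evaluations.

\begin{lemma}
\label{lem:small}
Theorem~\ref{th:wh} holds for $a=1$ and $a=2$.
\end{lemma}

\begin{proof}
Put $x=w+\e$, so that $u=1-\e^2+\e x$ and $\lambda=au^3$. For $a=1$ and $a=2$ respectively,
\begin{align*}
\delta_1&=\Pb(x)-e^{-\lambda},& h&=2\log u-\lambda+\tfrac12x^2+\tfrac12\log(2\pi),\\
\delta_2&=\Pb(x)-(1+\lambda)e^{-\lambda},& h&=5\log u-\lambda+\tfrac12x^2+\tfrac12\log(16\pi).
\end{align*}
Table~\ref{tab} lists these quantities at selected points. The three sign changes of $h$ in each half of the table locate $w_1$, $w_2$, and $w_3$ between consecutive rows.

\begin{table}[t]
\centering
\caption{The values of $x$ are exact and $\lambda$ is rounded up. The other columns are in units of $10^{-5}$. The entries $h$ and $\delta_a$ are accurate to one unit, and $B$ is rounded down. In unstarred rows only the sign of $h$ is needed, and $|h|>0.01$.}
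\label{tab}
\setlength{\tabcolsep}{2.5pt}
\begin{tabular}[t]{lrrrrr}
\multicolumn{6}{c}{$a=1$}\\
\hline
$x$&$\lambda$&$h$&$\delta_1$&$M$&$B$\\
\hline
$-1.865^*$&$0.020$&$-38$&$-1219$&$1220$&$3394$\\
$-1.1$&$0.143$&$+$&$-292$&$1240$&$1269$\\
$-0.32^*$&$0.479$&$29$&$588$&$589$&$693$\\
$-0.1$&$0.627$&$-$&$523$&$604$&$606$\\
$0$&$0.703$&$-$&$457$&$524$&$572$\\
$\e$&$1.000$&$-$&$156$&$458$&$480$\\
$1.1^*$&$1.980$&$-19$&$-250$&$251$&$341$\\
$1.4$&$2.491$&$+$&$-208$&$261$&$278$\\
$1.7$&$3.084$&$+$&$-122$&$209$&$225$\\
$2.5$&$5.109$&$+$&$16$&$123$&$135$\\
\hline
\end{tabular}
\quad
\begin{tabular}[t]{lrrrrr}
\multicolumn{6}{c}{$a=2$}\\
\hline
$x$&$\lambda$&$h$&$\delta_2$&$M$&$B$\\
\hline
$-2.023^*$&$0.205$&$-9$&$-327$&$328$&$347$\\
$-1$&$0.713$&$+$&$134$&$333$&$347$\\
$-0.45^*$&$1.179$&$-8$&$325$&$331$&$347$\\
$\e$&$2.000$&$-$&$83$&$326$&$347$\\
$1.02^*$&$3.327$&$15$&$-150$&$159$&$208$\\
$1.45$&$4.256$&$+$&$-101$&$151$&$163$\\
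$2.3$&$6.571$&$+$&$11$&$102$&$105$\\
\hline
\end{tabular}
\end{table}

Let $w^*=x-\e$ correspond to the $i$th starred row. Then $w^*$ lies in the interval given for $w_i$ in Lemma~\ref{lem:shape}. That interval has length at most one, and $h$ is monotone on it. Consequently, the values of $\delta_a$ at $w_i$ and at $w^*$ differ by at most
\begin{equation*}
\varphi(0)\big(e^{|h(w^*)|}-1\big)\le\tfrac12|h(w^*)|.
\end{equation*}

Now consider the interval that ends at a given row and begins at the preceding row, or at $-\infty$ for the first row. On this interval, $|\delta_a|$ is largest at an endpoint or at one of the $w_i$. Column $M$ gives the resulting upper bound, including the allowance for rounding. Column $B$ gives the right side of \eqref{eq:wh1} or \eqref{eq:wh} at the listed $\lambda$. These right sides are nonincreasing in $\lambda$, and $M\le B$ in every row. This proves the claim up to the last row.

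At the last row, $w>w_3$ and $\delta_a>0$. By Lemma~\ref{lem:shape}, $\delta_a$ stays positive from there on, and Lemma~\ref{lem:far} gives $\lambda\delta_a\le0.66/108<1/144$. This suffices, since for $\lambda>5$ both right sides equal $1/(144\lambda)$.\qed
\end{proof}

Theorem~\ref{th:wh} is now proved, and we return to the binomial distribution. Recall that $a+b=m+1$. Take $G_a,G_b,\tG_a,\tG_b$ to be independent. Since $G_a/(G_a+G_b)$ is distributed as the $a$th smallest of $m$ independent uniform variables on $[0,1]$, we have $\Pr[X\le j]=\Pr[qG_a>pG_b]$. Taking cube roots shows that $\Phi(z)=\Pr[q\tG_a>p\tG_b]$, which is Paulson's derivation of the approximation. Replacing one variable at a time, we obtain
\begin{equation}
\label{eq:hybrid}
\Delta=-\E\big[\delta_a(pG_b/q)\big]+\E\big[\delta_b(q\tG_a/p)\big].
\end{equation}
The next lemma matches these two terms with those of the identity $\frac1{mpq}=\frac1{mp}+\frac1{mq}$, however far the threshold is from the mean.

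\begin{lemma}
\label{lem:moment}
With $\theta=b/(a+b)$,
\begin{equation*}
\E\big[a^{\theta-1}(pG_b/q)^{-\theta}\big]\le\frac1{mp}.
\end{equation*}
\end{lemma}

\begin{proof}
We have $b-\theta=bm/(a+b)$. By the recursion for the gamma function and Jensen's inequality,
\begin{equation*}
\E[G_b^{-\theta}]=\frac{\E[G_b^{1-\theta}]}{b-\theta}\le\frac{a+b}m\,b^{-\theta}.
\end{equation*}
By the weighted inequality of arithmetic and geometric means, the expectation in the lemma is therefore at most
\begin{equation*}
\frac{a+b}m\Big(\frac1a\Big)^{1-\theta}\Big(\frac q{pb}\Big)^\theta
\le\frac{a+b}m\Big(\frac{1-\theta}a+\frac{\theta q}{pb}\Big)=\frac1m\Big(1+\frac qp\Big),
\end{equation*}
which equals $1/(mp)$.\qed
\end{proof}

A single trial requires a separate computation.

\begin{lemma}
\label{lem:one}
If $m=1$, then $|\Delta|\le0.011$.
\end{lemma}

\begin{proof}
Here $a=b=1$ and $\Delta=q-\Phi(8t/3)$, where $t=(s-1)/\sqrt{1+s^2}$. Exchanging $p$ and $q$ changes the sign of $\Delta$, so we may assume that $0\le t<1$. From $q=s^3/(1+s^3)$ we find
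\begin{equation*}
q=\frac12+\frac{t(3-t^2)}{2(1+t^2)\sqrt{2-t^2}},\qquad
\frac{dq}{dt}=\frac{3(1-t^2)^2}{(1+t^2)^2(2-t^2)^{3/2}}.
\end{equation*}
In terms of $y=t^2$, the logarithm of the ratio of $dq/dt$ to $\frac83\varphi(8t/3)$ is
\begin{equation*}
\ell(y)=\log\frac{9\sqrt\pi}{16}+2\log\frac{1-y}{1+y}-\frac32\log\Big(1-\frac y2\Big)+\frac{32y}9.
\end{equation*}
The function
\begin{equation*}
(1-y^2)\ell'(y)=-4+\frac32\Big(y+2-\frac3{2-y}\Big)+\frac{32}9(1-y^2)
\end{equation*}
is concave, positive at $0$, and negative at $1/2$. So $\ell$ increases up to a point of $(0,1/2)$ and then decreases to $-\infty$. Moreover, $-0.0031<\ell(0)<0$ and $0<\ell(1/2)<0.01$.

As a function of $t$, the error $\Delta$ therefore starts at $0$, decreases, increases up to some $t^*>1/\sqrt2$, and then decreases to $\Pb(8/3)>0$. On the first stretch $\ell\ge\ell(0)$, so $\Delta\ge-0.0031$ everywhere. At $t=1/\sqrt2$ we have $q=\frac12+\frac5{6\sqrt3}>0.981$ and $\Delta<0.01081$. Between that point and $t^*$, the error grows by $\int(1-e^{-\ell})\,dq\le0.01\times0.019$. Thus $\Delta\le0.011$.\qed
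\end{proof}

We can now assemble the proof of the main theorem.

\begin{proof}[of Theorem~\ref{th:main}]
If $m=1$, then $\sigma\le1/2$, and Lemma~\ref{lem:one} gives both inequalities. Let $m\ge2$. Exchanging $(a,p)$ with $(b,q)$ changes only the sign of $\Delta$. We may thus assume that $a\le b$, and then $b\ge2$ and $m<2b$.

We begin with the second inequality. Since $\theta=b/(a+b)$ lies in $[1/2,1]$, Theorem~\ref{th:wh} gives $144|\delta_a(\lambda)|\le a^{\theta-1}\lambda^{-\theta}$ for all $\lambda>0$, including when $a=1$. By Lemma~\ref{lem:moment}, the first term of \eqref{eq:hybrid} is at most $1/(144mp)$ in absolute value.

The second term is at most $\E[g(\tG_a)]/144$ in absolute value, where $g(x)=1/\max(b,qx/p)$. If $a=1$, then $g\le1/b=1/m\le1/(mq)$. Suppose that $a\ge2$. Lemma~\ref{lem:moment}, with $(a,p)$ and $(b,q)$ exchanged, gives $\E[g(G_a)]\le1/(mq)$. Since $g$ is monotone with total variation $1/b$,
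\begin{equation*}
\E[g(\tG_a)]\le\E[g(G_a)]+\frac{\sup|\delta_a|}b\le\frac1{mq}+\frac1{288b}\le\frac{145}{144}\cdot\frac1{mq}.
\end{equation*}
In both cases,
\begin{equation*}
|\Delta|\le\frac{145}{144^2}\Big(\frac1{mp}+\frac1{mq}\Big)<\frac{0.007}{mpq}.
\end{equation*}

This also proves the first inequality when $\sigma\ge1$, so let $\sigma<1$. If $a\ge2$, then \eqref{eq:wh} and \eqref{eq:hybrid} give $|\Delta|\le\frac1{144}(\frac1a+\frac1b)<0.007$, which suffices. If $a=1$, then $b=m$, and \eqref{eq:wh} and \eqref{eq:wh1} give
\begin{equation*}
\sigma|\Delta|\le0.0048\,c_m\,q+\frac{\sqrt{pq}}{144\sqrt m},
\qquad
c_m=\sqrt m\,\E[G_m^{-1/2}]=\frac{\sqrt m\,\Gamma(m-\frac12)}{\Gamma(m)}.
\end{equation*}
As $(c_{m+1}/c_m)^2=(m+1)(m-\frac12)^2/m^3<1$, we have $c_m\le c_2=\sqrt{\pi/2}$. Hence $\sigma|\Delta|\le\alpha q+\beta\sqrt{pq}$, with $\alpha=0.00602$ and $\beta=0.00492$. The maximum of this expression over $p$ is $\frac12\big(\alpha+\sqrt{\alpha^2+\beta^2}\big)<0.007$.\qed
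\end{proof}

The same formulas show how little can be gained. The limit below is the leading term of the classical asymptotic expansion; we include a derivation for completeness.

\begin{corollary}
\label{cor:sharp}
Let $K(x)=(x^3-3x)\varphi(x)$. If $p$ is fixed, $m\to\infty$, and $(j-mp)/\sigma\to x$, then
\begin{equation*}
mpq\,\Delta\longrightarrow\frac{1-3pq}{108}\,K(x).
\end{equation*}
In particular, the rate $1/(mpq)$ cannot be improved for any $p$. Moreover, the second inequality of Theorem~\ref{th:main} is false with $0.005$ in place of $0.007$.
\end{corollary}

\begin{proof}
By \eqref{eq:basic}, \eqref{eq:H}, and Lemma~\ref{lem:mean}, as $a\to\infty$ the function $D(w)$ converges locally uniformly to $\int_0^w(Q-3)\varphi=K(w)$. It is uniformly bounded by Theorem~\ref{th:wh}, which also shows that $W_b$ converges in distribution to $Z$.

We have $a\sim mp$, $b\sim mq$, and $3\sigma(s-1)\to x$. Expressed in their respective variables $w$, the two arguments in \eqref{eq:hybrid} therefore converge in distribution to $(\sqrt pZ-x)/\sqrt q$ and $(\sqrt qZ+x)/\sqrt p$. Differentiating the identity $\E[\Phi((\sqrt qZ+x)/\sqrt p)]=\Phi(x)$ four times in $x$ gives $\E[K((\sqrt qZ+x)/\sqrt p)]=p^2K(x)$. Likewise, $\E[K((\sqrt pZ-x)/\sqrt q)]=-q^2K(x)$. Thus
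\begin{equation*}
108\,mpq\,\Delta\longrightarrow(q^3+p^3)K(x)=(1-3pq)K(x).
\end{equation*}
Finally, $\max|K|>0.55$ and $0.55/108>0.005$, so the last assertion follows by taking $p$ small.\qed
\end{proof}

\section{Conclusion}

The error bound traditionally attached to the Camp--Paulson approximation holds for every binomial distribution function, so the argument of \cite{GM} no longer depends on a numerical observation. The bound also understates the accuracy of the approximation: the standard deviation can be replaced by the variance. The best constant in this stronger inequality lies between $0.005$ and $0.007$, and we leave its exact value open.

\end{document}
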